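\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}

\title{A short convergence proof for factored gradient descent\\ with momentum in matrix sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ajayi et al.\ on the linear convergence of Accelerated Procrustes Flow for low-rank matrix sensing.
$i)$ A gradient step contracts because its error is a self-adjoint linear map applied to the previous error, plus one quadratic term.
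$ii)$ Momentum is then handled by the triangle inequality alone.
$iii)$ The argument gives the stated constants and more: the additive $O(\mu)$ error disappears, and so does the upper bound on the condition number of the solution.
\end{abstract}

The momentum methods of Polyak \cite{polyak} and Nesterov \cite{nesterov} build each new point from two earlier ones. In a factorized problem this complicates the analysis. The minimizers form a whole orbit under rotation, and two consecutive iterates are usually closest to different points of that orbit.

Ajayi et al.\ \cite{ajayi} studied this situation for matrix sensing. Their main theorem says that factored gradient descent with a small momentum parameter $\mu$ converges linearly, up to an error of order $\mu$. The proof goes through eight lemmata and three corollaries. It establishes a descent inequality, compares the optimal rotations of consecutive iterates, and solves an inhomogeneous $2\times 2$ recursion.

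In this note we prove the same theorem from one contraction lemma and one scalar inequality. The contributions are these:
\begin{itemize}
\item We replace the descent inequality by an exact formula for the error after a gradient step. The contraction factor is read off from the eigenvalues of the linear part.
\item We track the sum of two lengths: the distance to the solution set and the length of the extrapolation. This sum shrinks by a fixed factor in every iteration, and no two rotations are ever compared. It follows that the $O(\mu)$ term is unnecessary, which answers a question raised in \cite{ajayi}.
\end{itemize}
The only outside facts we use are the Cauchy--Schwarz inequality, Weyl's inequality for singular values, and the spectral theorem. Like the original, our result is local and noiseless, and it requires a small $\mu$. It does not show that momentum improves on plain gradient descent.

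\section{Setup}

Let $X^\star=U^\star U^{\star\top}$ have rank $r$, where $U^\star\in\R^{n\times r}$. We observe $y=\cA(X^\star)\in\R^m$. Here $(\cA(X))_j=\Tr(A_j^\top X)$ for symmetric matrices $A_1,\dots,A_m$, so the adjoint $\cA^\dagger(x)=\sum_j x_jA_j$ is always symmetric. The task is to recover $X^\star$ by minimizing $\|\cA(UU^\top)-y\|_2^2$ over $U\in\R^{n\times r}$.

\begin{definition}[Restricted isometry property (RIP) \cite{recht}]
The map $\cA$ has the RIP with constant $\delta_{2r}\in[0,1)$ if
\[
(1-\delta_{2r})\|M\|_F^2\le\|\cA(M)\|_2^2\le(1+\delta_{2r})\|M\|_F^2
\]
for every symmetric $M$ of rank at most $2r$.\footnote{The usual definition does not restrict $M$ to be symmetric. The restriction only weakens the hypothesis.}
\end{definition}

We write $\sigma_j(\cdot)$ for the $j$-th largest singular value, and set
\[
\kappa=\frac{1+\delta_{2r}}{1-\delta_{2r}},\qquad
\tau=\frac{\sigma_1(X^\star)}{\sigma_r(X^\star)},\qquad
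h=\frac1{\kappa\tau}\in(0,1],\qquad
\xi=\sqrt{1-0.393\,h}.
\]

\section{Accelerated Procrustes Flow and Main Results}

\noindent\textbf{Preliminaries.}
Let $\mathcal O$ be the group of $r\times r$ orthogonal matrices. We call the matrices $U^\star R$ with $R\in\mathcal O$ \emph{solutions}, and we measure error by the distance to the nearest one:
\[
d(U)=\min_{R\in\mathcal O}\|U-U^\star R\|_F .
\]

\noindent\textbf{The algorithm.}
The method of \cite{ajayi} starts from $Z_0=U_0$ and repeats
\begin{equation}\label{eq:alg}
\begin{aligned}
U_{i+1}&=Z_i-\eta\,\cA^\dagger\big(\cA(Z_iZ_i^\top)-y\big)Z_i,\\
Z_{i+1}&=U_{i+1}+\mu\,(U_{i+1}-U_i),
\end{aligned}
\end{equation}
with the fixed step size
\begin{equation}\label{eq:step}
\eta=\frac{1}{4\big((1+\delta_{2r})\|U_0U_0^\top\|_2+\|\cA^\dagger(\cA(U_0U_0^\top)-y)\|_2\big)} .
\end{equation}

\noindent\textbf{Main theorem.}
We prove the following statement.

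\begin{theorem}[Linear convergence]\label{thm:main}
Let $\cA$ have the RIP with any constant $\delta_{2r}<1$. Suppose that
\[
d(U_0)\le\frac{h}{200}\,\sigma_1(X^\star)^{1/2}
\qquad\text{and}\qquad
|\mu|\le\frac h{200}.
\]
Then the iterates defined by \eqref{eq:alg} and \eqref{eq:step} satisfy, for all $i\ge0$,
\[
d(U_i)\le(1-0.225\,h)^i\,d(U_0)\le\xi^i\,d(U_0).
\]
\end{theorem}

Substituting the parameters of \cite{ajayi} gives their Theorem 1, with zero in place of the $O(\mu)$ term.

\begin{corollary}[The theorem of Ajayi et al.]\label{cor:main}
Suppose that $\delta_{2r}\le\frac1{10}$, $\tau\le50$, $\varepsilon\in(0,1]$, and
\[
d(U_0)\le\rho:=\frac{\sigma_r(X^\star)^{1/2}}{10^3\sqrt{\kappa\tau}},
\qquad
\mu=\frac{\rho\,\varepsilon}{2r\,\sigma_1(X^\star)^{1/2}} .
\]
Let $\lambda_1,\lambda_2$ be the eigenvalues of
$\left[\begin{smallmatrix}\xi(1+\mu)&\xi\mu\\1&0\end{smallmatrix}\right]$, with $|\lambda_1|\ge|\lambda_2|$, and put
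\[
c=|\lambda_1|,\qquad
\alpha=\frac4{|\lambda_1|-|\lambda_2|}
\left(1+\frac{1.001\,\xi^2}{1-1.001\,\xi}\cdot\frac\varepsilon2\right).
\]
Then $c<1$, every iterate satisfies $d(U_i)\le\rho$, and
\[
d(U_{J+1})\le\alpha\,c^{J+1}\,d(U_0)\qquad\text{for all }J\ge0 .
\]
\end{corollary}

The proofs are in the appendix, and they rest on two observations. First, if $V$ is a solution nearest to $Z$ and $\Delta=Z-V$, then
\begin{equation}\label{eq:residual}
ZZ^\top-X^\star=(Z\Delta^\top+\Delta Z^\top)-\Delta\Delta^\top .
\end{equation}
Up to the last term, a gradient step therefore acts on $\Delta$ as it would in a linear least-squares problem. That problem is degenerate only in the directions that rotate $Z$, and $\Delta$ is orthogonal to these.

Second, a step that moves $Z$ closer to $V$ has length at most $2d(Z)$. So the displacement caused by momentum is of order $\mu$ times the \emph{current} error. It changes the rate slightly and leaves no residual error.

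\begin{remark}
The additive term in \cite{ajayi} arises when $\|U^\star(R-R')\|_F$, for the optimal rotations $R,R'$ of two consecutive iterates, is bounded by a constant. Our proof uses one nearest solution per iteration, so this quantity never appears.
\end{remark}

\begin{remark}
The proof in \cite{ajayi} reaches the factor $1-\frac4{10}\eta(1-\delta_{2r})\sigma_r(X^\star)$ for the squared distance. With the lower bound on $\eta$ used there, this gives about $1-0.098\,h$ rather than $\xi^2=1-0.393\,h$; a factor of $4$ appears to be lost in the substitution. Theorem~\ref{thm:main} shows that the stated constant $0.393$ is nevertheless correct.
\end{remark}

\section{Related Work}

Without momentum, local linear convergence of factored gradient descent was proved in \cite{tu,zheng,bhojanapalli,chen}. These works use descent or regularity inequalities, as does \cite{ajayi}. Kim et al.\ \cite{kim} return to the recursion \eqref{eq:alg} for quantum state tomography. They state a different rate, which we do not address, and their bound also has an error of order $\mu$. Li and Lin \cite{lilin} and Zhou, Cao and Gu \cite{zhou} obtain accelerated rates for modified algorithms that confine the iterates to convex sets. For general objectives with a Polyak--\L{}ojasiewicz inequality, Kassing and Weissmann \cite{kassing} and Feng and Yuan \cite{feng} prove accelerated local rates for the heavy-ball method and Nesterov's method, respectively. Those rates are asymptotic, whereas the theorem considered here prescribes an explicit radius and bounds every iterate.

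The ingredients of our proof are known. Splitting an iteration into a linear part and a small remainder is classical \cite{polyak}. The symmetry of $Z^\top V$ and the identity \eqref{eq:residual} are standard in this area; see \cite{tu,chen,ge}. The subspace $\cS$ in Lemma~\ref{lem:contract} is the horizontal space of the quotient geometry of \cite{journee,massart}. Cheng \cite{cheng} uses that space to study factored gradient descent with small steps and no momentum, and the norm comparison following \eqref{eq:horizontal} appears there as Proposition 2.4. Potentials that combine distance and velocity are common for inertial methods; see \cite{maulen} for quasi-contractive maps, which have a single fixed point. What we add is a way of combining these ingredients that yields the theorem of \cite{ajayi} directly.

\section{Conclusion}

With small momentum, Accelerated Procrustes Flow converges linearly to the solution set itself. This follows from one eigenvalue bound and the triangle inequality. Since the argument treats momentum as a perturbation, it does not cover the large values of $\mu$ that perform best in the experiments of \cite{ajayi}.

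\begin{thebibliography}{99}\small

\bibitem{ajayi} T.~Ajayi, D.~Mildebrath, A.~Kyrillidis, G.~Kollias, S.~Ubaru, and K.~Bouchard. Provably convergent acceleration in factored gradient descent with applications in matrix sensing. arXiv:1806.00534.

\bibitem{bhojanapalli} S.~Bhojanapalli, A.~Kyrillidis, and S.~Sanghavi. Dropping convexity for faster semi-definite optimization. In \emph{COLT}, 2016.

\bibitem{chen} Y.~Chen and M.~J. Wainwright. Fast low-rank estimation by projected gradient descent: General statistical and algorithmic guarantees. arXiv:1509.03025.

\bibitem{cheng} P.~Cheng. Quotient dynamics, effective curvature, and implicit bias in positive quadratic networks. arXiv:2607.25624.

\bibitem{feng} Z.~Feng and H.~Yuan. Optimal local linear convergence of Nesterov's accelerated gradient method for $C^2$ functions under the Polyak--\L{}ojasiewicz inequality. arXiv:2603.21516.

\bibitem{ge} R.~Ge, C.~Jin, and Y.~Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. In \emph{ICML}, 2017.

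\bibitem{journee} M.~Journ\'ee, F.~Bach, P.-A. Absil, and R.~Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. \emph{SIAM J. Optim.}, 20(5), 2010.

\bibitem{kassing} S.~Kassing and S.~Weissmann. Polyak's heavy ball method achieves accelerated local rate of convergence under Polyak--\L{}ojasiewicz inequality. arXiv:2410.16849.

\bibitem{kim} J.~L. Kim, G.~Kollias, A.~Kalev, K.~X. Wei, and A.~Kyrillidis. Fast quantum state reconstruction via accelerated non-convex programming. arXiv:2104.07006.

\bibitem{lilin} H.~Li and Z.~Lin. Provable accelerated gradient method for nonconvex low rank optimization. arXiv:1702.04959.

\bibitem{massart} E.~Massart and P.-A. Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. \emph{SIAM J. Matrix Anal. Appl.}, 41(1), 2020.

\bibitem{maulen} J.~J. Maul\'en, I.~Fierro, and J.~Peypouquet. Inertial Krasnoselskii--Mann iterations. arXiv:2210.03791.

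\bibitem{nesterov} Y.~Nesterov. A method of solving a convex programming problem with convergence rate $O(1/k^2)$. \emph{Soviet Math. Dokl.}, 27, 1983.

\bibitem{polyak} B.~T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Comput. Math. Math. Phys.}, 4(5), 1964.

\bibitem{recht} B.~Recht, M.~Fazel, and P.~A. Parrilo. Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization. \emph{SIAM Review}, 52(3), 2010.

\bibitem{tu} S.~Tu, R.~Boczar, M.~Simchowitz, M.~Soltanolkotabi, and B.~Recht. Low-rank solutions of linear matrix equations via Procrustes flow. In \emph{ICML}, 2016.

\bibitem{zheng} Q.~Zheng and J.~Lafferty. A convergent gradient descent algorithm for rank minimization and semidefinite programming from random linear measurements. In \emph{NIPS}, 2015.

\bibitem{zhou} D.~Zhou, Y.~Cao, and Q.~Gu. Accelerated factored gradient descent for low-rank matrix factorization. In \emph{AISTATS}, 2020.

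\end{thebibliography}

\appendix

\section{Supporting lemmata}

Assume the hypotheses of Theorem~\ref{thm:main}. We first rescale. Divide $\cA$ by $\sqrt{1+\delta_{2r}}$, divide $U^\star$ and all $U_i,Z_i$ by $\sigma_1(X^\star)^{1/2}$, and multiply $\eta$ by $(1+\delta_{2r})\sigma_1(X^\star)$, keeping $y=\cA(U^\star U^{\star\top})$. The recursion \eqref{eq:alg} is preserved. With the same $\kappa$, $\tau$ and $h$, we now have
\[
\sigma_1(U^\star)=1,\qquad \sigma_r(U^\star)=\tau^{-1/2},\qquad d(U_0)\le h/200,
\]
and, for symmetric $M$ of rank at most $2r$,
\begin{equation}\label{eq:rip}
\kappa^{-1}\|M\|_F^2\le\|\cA(M)\|_2^2\le\|M\|_F^2 .
\end{equation}
Write $\cB=\cA^\dagger\cA$. The step size is now given by $1/(4\eta)=\|U_0\|_2^2+\|\cB(U_0U_0^\top-X^\star)\|_2$. Since $h\le\tau^{-1/2}\le1$, Weyl's inequality shows that every $Z$ with $d(Z)\le h/200$ satisfies
\begin{equation}\label{eq:weyl}
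0.995\le\|Z\|_2\le1.005,\qquad \sigma_r(Z)\ge0.995\,\tau^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:basic}
If $M$ is symmetric of rank at most $2r$ and $W$ has at most $r$ columns, then $\|\cB(M)W\|_F\le\|M\|_F\|W\|_2$. Moreover, $0.245\le\eta\le0.26$.
\end{lemma}

\begin{proof}
Because $\cB(M)$ is symmetric, every $D$ of the same size as $W$ satisfies
\begin{equation}\label{eq:adjoint}
\langle\cB(M)W,D\rangle=\tfrac12\big\langle\cA(M),\,\cA(WD^\top+DW^\top)\big\rangle .
\end{equation}
By Cauchy--Schwarz and \eqref{eq:rip}, this is at most $\|M\|_F\|W\|_2\|D\|_F$, which proves the first claim. Letting $W$ range over unit vectors gives $\|\cB(M)\|_2\le\|M\|_F$.

Now take $M=U_0U_0^\top-X^\star=U_0(U_0-V)^\top+(U_0-V)V^\top$, where $V$ is a solution nearest to $U_0$. By \eqref{eq:weyl}, $\|M\|_F\le2.005/200$. Hence
\[
0.995^2\le\frac1{4\eta}\le1.005^2+\frac{2.005}{200}=1.02005,
\]
which gives the bounds on $\eta$.
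\end{proof}

\begin{lemma}[One gradient step]\label{lem:contract}
Suppose $d(Z)\le h/200$, and let $V$ be a solution nearest to $Z$. Then $Z^+=Z-\eta\,\cB(ZZ^\top-X^\star)Z$ satisfies
\[
\|Z^+-V\|_F\le(1-0.24\,h)\,d(Z).
\]
\end{lemma}

\begin{proof}
Put $\Delta=Z-V$. For $D\in\R^{n\times r}$, define $\cL D=ZD^\top+DZ^\top$ and $\cH D=\cB(\cL D)Z$. Expanding $X^\star=(Z-\Delta)(Z-\Delta)^\top$ gives \eqref{eq:residual}, and therefore
\begin{equation}\label{eq:error}
Z^+-V=(I-\eta\cH)\Delta+\eta\,\cB(\Delta\Delta^\top)Z .
\end{equation}

Consider the subspace $\cS=\{D\in\R^{n\times r}: Z^\top D\text{ is symmetric}\}$. The map $\cH$ sends $\cS$ into itself, because $Z^\top\cB(\cL D)Z$ is symmetric. Also $\Delta\in\cS$. Indeed, $V$ is a nearest solution, so for each skew-symmetric $K$ the function $t\mapsto\langle Z,Ve^{tK}\rangle$ is largest at $t=0$. Its derivative there, $\langle V^\top Z,K\rangle$, must vanish. Hence $V^\top Z$ is symmetric, and so is $Z^\top\Delta$.

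By \eqref{eq:adjoint}, $\langle\cH D,D'\rangle=\frac12\langle\cA(\cL D),\cA(\cL D')\rangle$, so $\cH$ is self-adjoint. For $D\in\cS$,
\begin{equation}\label{eq:horizontal}
\tfrac12\|\cL D\|_F^2=\|DZ^\top\|_F^2+\Tr\big((Z^\top D)^2\big)=\|DZ^\top\|_F^2+\|Z^\top D\|_F^2 .
\end{equation}
This lies between $\sigma_r(Z)^2\|D\|_F^2$ and $2\|Z\|_2^2\|D\|_F^2$. By \eqref{eq:rip}, the eigenvalues of $\eta\cH$ on $\cS$ therefore lie in
\[
\big[\,\eta\,\sigma_r(Z)^2/\kappa,\ 2\eta\|Z\|_2^2\,\big]\subseteq[\,0.242\,h,\ 1\,],
\]
where the inclusion uses \eqref{eq:weyl} and Lemma~\ref{lem:basic}.

The first term of \eqref{eq:error} thus has norm at most $(1-0.242\,h)\|\Delta\|_F$. By Lemma~\ref{lem:basic}, the second has norm at most
\[
\eta\|Z\|_2\|\Delta\|_F^2\le0.26\cdot1.005\cdot\frac h{200}\,\|\Delta\|_F\le0.002\,h\,\|\Delta\|_F .
\]
Adding the two bounds proves the lemma, since $\|\Delta\|_F=d(Z)$.
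\end{proof}

\section{Detailed proof of Theorem \ref{thm:main} and Corollary \ref{cor:main}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep the normalization above, and define
\[
P_i=d(U_i)+\|Z_i-U_i\|_F .
\]
Then $d(Z_i)\le P_i$ by the triangle inequality, and $P_0=d(U_0)\le h/200$.

Suppose that $P_i\le h/200$, and let $V$ be a solution nearest to $Z_i$. Lemma~\ref{lem:contract} gives
\[
d(U_{i+1})\le\|U_{i+1}-V\|_F\le(1-0.24\,h)P_i ,
\]
and consequently
\[
\|U_{i+1}-U_i\|_F\le\|U_{i+1}-V\|_F+\|V-Z_i\|_F+\|Z_i-U_i\|_F\le3P_i .
\]
Since $Z_{i+1}-U_{i+1}=\mu(U_{i+1}-U_i)$ and $|\mu|\le h/200$, we obtain
\[
P_{i+1}\le(1-0.24\,h+3|\mu|)\,P_i\le(1-0.225\,h)\,P_i .
\]
In particular $P_{i+1}\le h/200$. By induction, $d(U_i)\le P_i\le(1-0.225\,h)^i\,d(U_0)$ for all $i$. Finally, $h\le1$ gives $(1-0.225\,h)^2\le1-0.399\,h\le\xi^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
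We have $\rho=10^{-3}\sqrt\kappa\,h\,\sigma_1(X^\star)^{1/2}$ and $\mu=\varepsilon\sqrt\kappa\,h/(2000\,r)$, with $\kappa\le11/9$. So Theorem~\ref{thm:main} applies and gives $d(U_i)\le\xi^i d(U_0)\le\rho$. It remains to check that $\xi\le c<1$ and $\alpha\ge1$.

From $h\ge9/550$ we get $\xi<0.997$. As $0<\mu\le1/2000$, it follows that $\xi(1+2\mu)\le1.001\,\xi<1$. The eigenvalues are the roots of $p(\lambda)=\lambda^2-\xi(1+\mu)\lambda-\xi\mu$. Their product is negative and their sum is positive, so $\lambda_1>0>\lambda_2$ and
\[
|\lambda_1|-|\lambda_2|=\xi(1+\mu)\in[\xi,1).
\]
Hence $c\ge\xi$ and $\alpha\ge4$. Lastly, $p(1)=1-\xi(1+2\mu)>0$ gives $c<1$.
\end{proof}

\end{document}
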